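# Limits of blind recovery below a discontinuous BBP transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a discontinuous Baik–Ben Arous–Péché (BBP) transition, the leading eigenvector stays informative in a region of width $N^{-1/a}$ below the threshold, where $a-1>1$ is the exponent of the spectral edge. We determine how much better one can do in this region without knowing the signal strength. We consider a uniformly random spike and i.i.d. disorder with a power-law edge, supported on one interval. For the reweighted Wishart ensemble we allow all estimators, and for the deformed GOE all rotation-equivariant ones. Let $m^2$ be the jump of the squared overlap, and measure the distance to the threshold by the mean number $t$ of noise eigenvalues above the signal eigenvalue. We prove that $Q(t)\ge0$ is the limiting mean squared overlap of some estimator if and only if $\int_BQ\,dt\le m^2(1-e^{-|B|})$ for every bounded Borel set $B$. The leading eigenvector has $Q=m^2e^{-t}$, and any gain over it at one strength is paid for at another. In particular, the exponent $1/a$ cannot be improved. We also give an example, with no GOE component and $a>8$, that has the same edge statistics and violates the bound.

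## I. Introduction

A rank-one signal added to a large random matrix shows up in the leading eigenvector once its strength $\alpha$ exceeds a threshold. This is the BBP transition [1, 2]. For Gaussian Wigner noise and an unstructured signal, no other method succeeds below that threshold [3].

Bocchi, Biroli, Cammarota and Ricci-Tersenghi [4] studied noise whose spectral density vanishes as $(\lambda_+-\lambda)^{a-1}$ with $a>2$. The squared overlap with the signal then jumps from $0$ to a value $m^2>0$ at the threshold. Jumps have also been found in neural-network Hessians [5] and in sparse and Euclidean matrices [6]. The main finite-size prediction of [4] is a pre-critical region of width $N^{-1/a}$ in which principal component analysis (PCA) still works.

Further down, the signal eigenvalue sinks among the top noise eigenvalues, and Appendix E of [4] leaves open how to recognize it there. If this could be done, the pre-critical region would be much wider than the one PCA sees.

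This work determines what can be gained in that region by a *blind* estimator, meaning one that, like PCA, is not told $\alpha$. Let $t$ be the mean number of noise eigenvalues above the signal eigenvalue. Under the assumptions of Sec. II, which include rotation equivariance in the deformed GOE, the attainable limits $Q(t)$ of the mean squared overlap are exactly the nonnegative functions with

$$\int_BQ(t)\,dt\le m^2\big(1-e^{-|B|}\big)\quad\text{for all bounded Borel }B\subset[0,\infty),$$

where $|B|$ is Lebesgue measure. PCA gives equality on every interval $[0,b]$. The width $N^{-1/a}$ is therefore optimal, and the best prefactor is explicit. For $a=3$, the interval below threshold on which $Q\ge m^2/2$ can be made 32% wider than for PCA, and no more.

The main ingredient is an exchange principle: given all $N$ eigenvalues, the signal eigenvalue cannot be told apart from its neighbors. This does not follow from the Poisson statistics of the edge, since the bulk might reveal $\alpha$. We show that without the GOE component the bulk can indeed reveal it.

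The edge statistics without a spike are due to Lee and Schnelli [7] for deformed Wigner matrices, and to Kwak, Lee and Park [8] for covariance matrices. Losses caused by an unknown parameter are classical in adaptive estimation [9]. The inequalities above are a Poisson version of Border's conditions on winning probabilities in auctions [10]. What is new here is the exchange principle and the resulting exact limits on recovery.

## II. Spectral Theory of Blind Recovery

### A. Ensembles and critical window

We observe $M=A+\alpha vv^\top$, where $v$ is uniform on the unit sphere of $\mathbb R^N$ and independent of $A$. The noise belongs to one of the two ensembles of [4].

- **Deformed GOE:** $A=D+\sigma W$. Here $D=\mathrm{diag}(h_i)$, $\sigma>0$ is fixed, and $W$ is an independent GOE matrix with $\mathbb EW_{ij}^2=(1+\delta_{ij})/N$. Put $x_i=h_{\max}-h_i$.
- **Reweighted Wishart:** $A=T^{-1}\sum_{i=1}^Tf_i\,\xi_i\xi_i^\top$. Here the $\xi_i$ are independent standard Gaussian vectors, independent of the weights, and $q=N/T$ is fixed. Put $x_i=f_{\max}-f_i$.

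The $h_i$ are i.i.d. on $[0,h_{\max}]$, with a density that is continuous and positive on $[0,h_{\max})$. The same holds for the $f_i$ on $[0,f_{\max}]$. The density of $x$ is asymptotic to $ax^{a-1}/\gamma^a$ as $x\to0$, with $a>2$. The laws simulated in [4] are of this kind, with $\gamma=h_{\max}$ or $f_{\max}$.

Set $\kappa=\mathbb E[x^{-2}]$ and define the following constants.

| | $n$ | $\alpha_*$ | $\lambda_+$ | $m^2$ | $\beta$ |
|---|---|---|---|---|---|
| GOE | $N$ | $1/\mathbb E[x^{-1}]$ | $h_{\max}+\sigma^2/\alpha_*$ | $(1-\sigma^2\kappa)/(\alpha_*^2\kappa)$ | $\alpha_*^2\kappa$ |
| Wishart | $T$ | $qf_{\max}$ | $f_{\max}(q+\mathbb E[f/x])$ | $1-\mathbb E[f^2/x^2]/q$ | $q$ |

We assume $m^2>0$, which is the discontinuous regime. The spectral distribution of $A$ converges [11], and the Stieltjes transform $g$ of the limit solves, respectively,

$$g=\mathbb E\frac1{z-\sigma^2g-h},\qquad z=\frac1g+\mathbb E\frac f{1-qfg}.\tag1$$

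As computed in [4], the right edge is $\lambda_+$, the BBP threshold is $\alpha_*$, and

$$g(\lambda_+)=1/\alpha_*,\qquad g'(\lambda_+)=-1/(\alpha_*m)^2.\tag2$$

We parametrize the pre-critical region by $t\ge0$:

$$\ell=\beta\gamma n^{-1/a},\qquad \alpha(t)=\alpha_*-\ell t^{1/a},\qquad z(t)=\lambda_+-m^2\ell t^{1/a}.$$

The rescaled disorder variables $t_i=(\beta x_i/\ell)^a$ converge to a Poisson process of rate one. Since $a>2$, the scale $\ell$ exceeds $N^{-1/2}$ by a power of $N$. Below, "whp" means with probability tending to one, $o_P$ and $O_P$ refer to orders in probability, and $c,C$ are positive constants.

### B. Blind estimators

A *blind estimator of rank $k$* maps $M$ to an orthogonal projector $\Pi$ of rank $k$. It may be randomized and may depend on $N$ and on the law of $A$, but not on $\alpha$. For $k=1$ it is a guess for the direction of $v$. Its overlap curve is

$$Q_N(t)=\mathbb E_{\alpha(t)}|\Pi v|^2 .$$

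In the Wishart case we impose nothing else. In the deformed GOE we require equivariance: $\Pi(OMO^\top)$ has the law of $O\Pi(M)O^\top$ for each orthogonal $O$. This amounts to observing $M$ in an unknown basis. Some restriction is needed, because erasing the diagonal of $M$ lowers the threshold to $\sigma<\alpha_*$.

Let $\lambda=(\lambda_1\ge\dots\ge\lambda_N)$ be the eigenvalues of $M$, let $u_j$ be its eigenvectors, and put $w_j=(u_j\cdot v)^2$. The following symmetry argument is standard for rotationally invariant estimators [12].

**Lemma 1.** *For each blind estimator there are functions $p_j(\lambda)\in[0,1]$, independent of $\alpha$ and with sum $k$, such that $\mathbb E|\Pi v|^2=\mathbb E\sum_jp_j(\lambda)w_j$.*

*Proof.* Write $M=U\Lambda U^\top$ and $y=U^\top v$. By equivariance, or by invariance of the Wishart model, $\mathbb E|\Pi v|^2=\mathbb E[y^\top P(\Lambda)y]$. Here $P(\Lambda)=\mathbb E_O[O^\top\Pi(O\Lambda O^\top)O]$, with $O$ Haar distributed. This matrix commutes with all diagonal sign matrices, so it is diagonal. It satisfies $0\le P\le I$ and has trace $k$. ∎

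### C. The signal eigenvalue and its neighbors

Let $s_1<s_2<\cdots$ be the ordered list formed by $t$ and the $t_i$. Let $J$ be the position of $t$ in this list.

**Proposition 2.** *Fix $t>0$ and take $\alpha=\alpha(t)$. For each fixed $j$,*

$$\lambda_j=z(s_j)+o_P(\ell).$$

*Moreover $w_J\to m^2$ and $\max_{j\ne J}w_j\to0$ in probability. This also holds for $\sigma=0$.*

The proof is in Appendix A. It makes rigorous the linear continuation of the outlier proposed in [4], past any fixed number of noise eigenvalues. It has two consequences. First, the list can be read from the data:

$$\hat s_j:=\Big(\frac{(\lambda_+-\lambda_j)_+}{m^2\ell}\Big)^a=s_j+o_P(1).$$

Second, by Lemma 1, uniformly over blind estimators of fixed rank,

$$Q_N(t)=m^2\,\mathbb E\,p_J(\lambda)+o(1).\tag3$$

If $\alpha$ is known, the eigenvalue closest to $z(t)$ gives overlap $m^2$ at every fixed $t$. A blind estimator has to infer $J$ from the spectrum.

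**Proposition 3 (exchange principle).** *Fix $L>0$ and draw $t$ uniformly from $[0,L]$. Let $\nu=1+\#\{i:t_i\le L\}$, and let $J'$ be uniform on $\{1,\dots,\nu\}$ given everything else. In both ensembles, the total variation distance between the laws of $(\lambda,\nu,J)$ and $(\lambda,\nu,J')$ tends to zero.*

To prove this, it suffices to modify the model, at a cost $o(1)$ in total variation, so that $J$ is exactly uniform given $(\lambda,\nu)$. Throughout, $J=1+\#\{i:\alpha(t_i)>\alpha\}$.

Call $i$ *near* if $t_i\le L$, and *far* otherwise. Given the set of near indices, their $t_i$ are i.i.d., with a law that converges in total variation to the uniform law on $[0,L]$. Their number is tight, so we may take them exactly uniform. The other modifications depend on the ensemble.

## III. The deformed GOE ensemble

Here the spike and the diagonal entries play different roles in $M$. We attach a fictitious diagonal entry to the spike. Draw an independent $t_0$ uniformly from $[0,L]$ and set

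$$h_0=h_{\max}-\frac\ell\beta\,t_0^{1/a},\qquad S_0(u)=\sum_{i\ \rm far}\frac{v_i^2}{u-h_i},\qquad \alpha=\frac1{S_0(h_0)}.\tag4$$

Using the random function $S_0$ absorbs the fluctuations of order $N^{-1/2}$ in the position of the signal eigenvalue.

**Lemma 4.** *With the choice (4):*

*(i) The random map $t_0^{1/a}\mapsto(\alpha_*-\alpha)/\ell$ converges in probability to the identity in $C^1[0,L^{1/a}]$.*

*(ii) The vector $\mu$ of ordered eigenvalues of $D+\alpha vv^\top$ satisfies $|\mu-\mu'|=o_P(N^{-1/2})$ in Euclidean norm. Here $\mu'$ depends only on $v$, on the far indices and entries, and on the unordered set formed by $h_0$ and the near entries.*

The proof is in Appendix B.

*Proof of Proposition 3 for the deformed GOE.* By (i) and a change of variables, the law of $(D,v,\alpha)$ under (4) is within $o(1)$ in total variation of its law in Proposition 3. Also, $J$ equals whp the rank $J_0$ of $t_0$ among $t_0$ and the near $t_i$.

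Condition on $(D,v,t_0)$. By rotation invariance of $W$, the vector $\lambda$ is distributed as the spectrum of $\mathrm{diag}(\mu)+\sigma W$. The diagonal entries of $\sigma W$ are independent Gaussians of variance $2\sigma^2/N$. Replacing $\mu$ by $\mu'$ therefore costs at most

$$\min\big(1,\sqrt N\,|\mu-\mu'|/\sigma\big)$$

in total variation, and the mean of this cost tends to zero by (ii). After the replacement, $\lambda$ depends symmetrically on $\nu$ i.i.d. variables, one of which is $t_0$. Hence $J_0$ is uniform given $(\lambda,\nu)$. ∎

The proof uses $\sigma>0$, although neither $\alpha_*$ nor $\ell$ depends on $\sigma$. This assumption cannot be removed.

**Proposition 5.** *Let $\sigma=0$, and let $h$ have density $p(h)=a(h_{\max}-h)^{a-1}h_{\max}^{-a}$ with $a>8$. There are equivariant blind estimators of rank one with $Q_N(t)\to m^2$ for every $t>0$.*

Without the GOE term, the spike creates level repulsion in a bulk of otherwise independent levels. Appendix C shows that the amount of repulsion determines $\alpha$ to accuracy $o(\ell)$.

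## IV. Reweighted Wishart ensemble

In this ensemble the spike is one more sample.

*Proof of Proposition 3 for the Wishart ensemble.* Draw $t_0$ uniformly from $[0,L]$ and an independent standard Gaussian vector $\xi_0$. Set

$$f_0=f_{\max}-\frac\ell q\,t_0^{1/a},\qquad v=\frac{\xi_0}{|\xi_0|},\qquad\alpha=\frac{f_0|\xi_0|^2}T .$$

The variable $\chi=|\xi_0|^2/N=1+O_P(N^{-1/2})$ is independent of $(t_0,v,A)$, and

$$(\alpha_*-\alpha)/\ell=\chi\,t_0^{1/a}+\alpha_*(1-\chi)/\ell .$$

The last term is $o_P(1)$. Translations and dilations are continuous in $L^1$, so the law of $\alpha$ is within $o(1)$ in total variation of that of $\alpha(t)$. Again $J$ is whp the rank of $t_0$. Now $M=T^{-1}\sum_{i=0}^Tf_i\xi_i\xi_i^\top$ is symmetric in the $\nu$ i.i.d. pairs $(t_i,\xi_i)$ with $i$ zero or near. That rank is therefore uniform given $(\lambda,\nu)$. ∎

The same symmetry gives an exact statement at finite $N$. Draw $\alpha$ from the law $\pi$ of $f|\xi|^2/T$. Then $M$ is a sum of $T+1$ i.i.d. terms, so $\mathbb E[\alpha vv^\top\mid M]=M/(T+1)$. For any blind estimator,

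$$(T+1)\int\alpha\,\mathbb E_\alpha|\Pi v|^2\,\pi(d\alpha)=\mathbb E\,\mathrm{Tr}(\Pi M)\le\mathbb E(\lambda_1+\dots+\lambda_k),$$

with equality for the top $k$ eigenvectors. The right side is at most $Ck$. By restricting to $1\le\chi\le2$, one sees that $\pi$ has density at least $c(\alpha_*-\alpha)^{a-1}$ on $(0,\alpha_*)$. Thus, for every $k$ and over the whole subcritical range,

$$\int_0^{\alpha_*}\alpha\,(\alpha_*-\alpha)^{a-1}\,\mathbb E_\alpha|\Pi v|^2\,d\alpha\le\frac{Ck}N.\tag5$$

## V. Finite-Size Scaling Theory of Blind Recovery

### 1. The attainable overlap curves

Call a measurable $Q\ge0$ *attainable in rank $k$* if some sequence of blind estimators of rank $k$ has $Q_N\to Q$ in $L^1$ on every bounded interval. Let $\mathcal P_b$ be a Poisson variable of mean $b$, and put $F_k(b)=\mathbb E\min(k,\mathcal P_b)$. Then $F_1(b)=1-e^{-b}$ and $F_k'(b)=\mathbb P(\mathcal P_b<k)$.

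**Theorem 6.** *Fix $k$, and consider either ensemble under the assumptions of Sec. II.*

*(a) Every sequence of blind estimators of rank $k$ satisfies, for every bounded Borel set $B\subset[0,\infty)$,*

$$\boxed{\ \limsup_{N\to\infty}\int_BQ_N(t)\,dt\le m^2F_k(|B|)\ }$$

*(b) Every measurable $Q\ge0$ with $\int_BQ\le m^2F_k(|B|)$ for all such $B$ is attainable in rank $k$.*

*(c) The projector on the top $k$ eigenvectors has $Q_N(t)\to m^2F_k'(t)$ for every $t>0$. It attains the bound on every interval $[0,b]$.*

*Proof.* (a) Since $Q_N\le1$, approximation in measure reduces the claim to a finite union of intervals $B\subset[0,L]$. Draw $t$ uniformly from $[0,L]$. Equation (3), dominated convergence and Proposition 3 give

$$\begin{aligned}\int_BQ_N\,dt&=m^2L\,\mathbb E\big[\mathbf 1\{\hat s_J\in B\}\,p_J(\lambda)\big]+o(1)\\&=m^2\,\mathbb E\Big[\frac L\nu\sum_{j\le\nu}\mathbf 1\{\hat s_j\in B\}\,p_j(\lambda)\Big]+o(1)\\&\le m^2\,\mathbb E\Big[\frac L\nu\min\big(k,\#\{j\le\nu:\hat s_j\in B\}\big)\Big]+o(1).\end{aligned}$$

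The configuration $\{\hat s_j\}_{j\le\nu}$ converges to a Poisson process on $[0,L]$ with one uniform point added. Its limiting law has density $\nu/L$ with respect to the Poisson law, where $\nu$ is the number of points. The last expectation therefore tends to $F_k(|B|)$.

(b) We use priority rules, as in auction theory [10]. Cut $[0,L]$ into cells $I_r$ of equal length $b$, and put $y_r=m^{-2}\int_{I_r}Q$. Then $y\ge0$, and $\sum_{r\in R}y_r\le F_k(b\,\#R)$ for every set $R$ of cells.

Since $F_k$ is increasing and concave with $F_k(0)=0$, these inequalities define a polymatroid. By Edmonds' theorem [13], each of its vertices comes from an ordered list of distinct cells $r_1,r_2,\dots$, possibly empty. The vertex has coordinates

$$y_{r_i}=F_k(ib)-F_k((i-1)b),$$

and vanishes on the other cells.

To realize a vertex, visit the listed cells in order. In each cell, take the eigenvectors whose $\hat s_j$ lie in it, in uniformly random order, and stop once $k$ have been taken. If fewer are found, complete the selection from the bottom of the spectrum.

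For $t$ in the interior of $I_r$, the probability of selecting $J$ tends to a number $\pi_r$ that depends only on the cell. By Mecke's formula [14], $b(\pi_{r_1}+\dots+\pi_{r_i})$ is the mean number of points that the rule selects from the first $i$ listed cells of a Poisson process. This mean is $F_k(ib)$, so $(b\pi_r)$ is the desired vertex.

By (3), a suitable random mixture of these rules has $Q_N$ converging almost everywhere on $[0,L]$ to the cell averages of $Q$. Let $b\to0$ and $L\to\infty$ slowly enough with $N$.

(c) By (3), $Q_N(t)=m^2\,\mathbb P(J\le k)+o(1)$, and $J-1$ converges in law to $\mathcal P_t$. ∎

### 2. The principal eigenvector

By Proposition 2, the overlap $|u_1\cdot v|$ converges in law to $m$ with probability $e^{-t}$, and to $0$ otherwise. The scaling function for the mean overlap introduced in [4] is therefore

$$\boxed{\ \lim_{N\to\infty}\mathbb E_{\alpha(t)}|u_1\cdot v|=m\,e^{-t},\qquad t=\Big(\frac{\alpha_*-\alpha}\ell\Big)^a\ }$$

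Reference [4] proposed a tail $|y|^{-a/2}$ in the variable $y=N^{1/a}(\alpha-\alpha_*)$, that is, a tail $t^{-1/2}$. No blind estimator has such a tail in the scaling limit. By Jensen's inequality it would give $\liminf Q_N(t)\ge c/t$ for large $t$, which contradicts Theorem 6(a) by Fatou's lemma.

Every curve attainable in rank one obeys the sum rule $\int_0^\infty Q\,dt\le m^2$, and PCA exhausts it. An attainable curve that is nowhere below $m^2e^{-t}$ thus equals it almost everywhere.

PCA also maximizes $\int\phi\,Q\,dt$ for every decreasing weight $\phi\ge0$, since $\phi$ is a mixture of indicators of initial intervals. With $\phi=t^{1/a-1}/a$, the area under an attainable curve, plotted against $\alpha$, is at most $m^2\Gamma(1+1/a)\,\ell$.

### 3. The widest pre-critical region

Suppose we want $Q\ge\theta m^2$ on all of $[0,b]$, in rank one. By Theorem 6, this is possible exactly when

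$$\theta\le\frac{1-e^{-b}}b .$$

An optimal rule picks uniformly among the eigenvectors with $\hat s_j\le b$. PCA requires $\theta\le e^{-b}$. At $\theta=1/2$ the two conditions give $b\approx1.594$ and $b=\ln2$. The width in $\alpha$ can thus grow by a factor of about $2.30^{1/a}$, which is $1.32$ for the value $a=3$ simulated in [4].

In any fixed rank, $F_k(b)/b\to0$ as $b\to\infty$. Hence, whenever $\Delta_N\gg N^{-1/a}$,

$$\inf_{\alpha_*-\Delta_N\le\alpha\le\alpha_*}\mathbb E_\alpha|\Pi v|^2\longrightarrow0 .$$

## VI. Discussion and Conclusions

On the scale $N^{-1/a}$, these results answer the identification question of [4]. The embedded signal eigenvalue keeps the full overlap $m^2$ past any fixed number of noise eigenvalues, and it can be located if $\alpha$ is known to accuracy $o(N^{-1/a})$. Under a flat prior on $t$, however, all candidates are asymptotically equally likely, even given the whole spectrum. A blind method can move its successes from one signal strength to another, but their total $\int Q\,dt$ cannot exceed that of PCA.

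This limit depends on more than the edge. Proposition 5 has the same Poisson edge and evades the bound, while any fixed $\sigma>0$ in the discontinuous regime restores it.

We have not proved the global bound (5) for the deformed GOE. We have also not treated weights that depend on the signal, as they do in the Hessians of [5].

## Appendix A: Derivation of the Edge Eigenvalues and Overlaps

We prove Proposition 2. Order the indices so that $x_1<x_2<\cdots$. Let $A_r$ be $A$ with its first $r$ indices deleted: rows and columns in the GOE case, terms of the sum in the Wishart case. The letters $\zeta,\zeta'$ denote standard Gaussian vectors.

**Step 1: an a priori bound.** We claim that whp, for all $r\ge0$ and $1\le j\le N$ with $r+j\le n$,

$$\lambda_j(A_r)\le\lambda_+-c_0\,x_{r+j},\tag{A1}$$

where $c_0>0$ is a constant.

Let $A^{\tau}$ keep only the indices with $x_i\ge2\tau$, and condition on the disorder. The Sudakov–Fernique inequality [15] says that, of two Gaussian processes with equal means, the one with larger increment variances has the larger expected maximum.

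In the GOE case, compare $u^\top Wu$ with $2N^{-1/2}\zeta\cdot u$ on the unit sphere. Completing the square with the multiplier $h_{\max}-\tau$ gives

$$\mathbb E\lambda_1(A^\tau)\le\Phi:=h_{\max}-\tau+\frac{\sigma^2}N\sum_{x_i\ge2\tau}\frac1{x_i-\tau}.$$

In the Wishart case, compare $\sum_i\sqrt{f_i}\,y_i\,\xi_i\cdot u$ with $|\sqrt f y|\,\zeta\cdot u+\zeta'\cdot\sqrt fy$ over unit vectors $u,y$. With $\omega=f_{\max}-\tau$, Cauchy–Schwarz bounds the square of the latter by $\omega\big(|\zeta|^2+\sum_i\zeta_i'^2f_i/(\omega-f_i)\big)$. Hence

$$\Big(\mathbb E\sqrt{\lambda_1(A^\tau)}\Big)^2\le\Phi:=(f_{\max}-\tau)\Big(q+\frac1T\sum_{x_i\ge2\tau}\frac{f_i}{x_i-\tau}\Big).$$

Now average over the disorder. In both cases $\kappa<\infty$ and dominated convergence give

$$\mathbb E\Phi\le\lambda_+-\beta m^2\tau+o(\tau),\qquad\mathrm{Var}\,\Phi\le C/N.$$

By Gaussian concentration, $\lambda_1(A^\tau)$, or its square root in the Wishart case, has conditional variance $O(1/N)$. So for $\tau$ below a small constant $\tau_0$, we have $\lambda_1(A^\tau)\le\lambda_+-c\tau$ except with probability $C/(N\tau^2)$.

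Take a union bound over the values $\tau=2^i\ell/\log N\le\tau_0$, $i\ge0$. Whp $x_1\ge2\ell/\log N$. For each $r$, use the largest such $\tau$ with $2\tau\le x_{r+1}$. Then $\lambda_1(A_r)\le\lambda_1(A^\tau)$ and $\tau\ge cx_{r+1}$, which proves (A1) for $j=1$. Interlacing gives $\lambda_j(A_r)\le\lambda_1(A_{r+j-1})$, and the claim follows.

**Step 2: traces near the edge.** Fix $r$ and put $G_r(z)=(z-A_r)^{-1}$. Consider the range

$$\lambda_+-c_0x_{r+1}/2\le z\le\lambda_+ .\tag{A2}$$

There (A1) gives $z-\lambda_j(A_r)\ge c_0x_{r+j}/2$. Since $\kappa<\infty$, the top $\theta N$ eigenvalues contribute arbitrarily little to $N^{-1}\mathrm{Tr}\,G_r^2$ when $\theta$ is small. The others stay a fixed distance from $z$. Convergence of the spectral distribution and (2) give, uniformly on (A2) and in probability,

$$N^{-1}\mathrm{Tr}\,G_r\to1/\alpha_*,\qquad N^{-1}\mathrm{Tr}\,G_r^2\to1/(\alpha_*m)^2.\tag{A3}$$

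**Step 3: the value at the edge.** Put $G=G_0(\lambda_+)$ and $\Delta=N^{-1}\mathrm{Tr}\,G-1/\alpha_*$. We show that $\Delta=O_P(N^{-1/2}\log N)$.

Whp $\|G\|\le\sqrt N$ and $\mathrm{Tr}\,G^2\le CN$. By interlacing, deleting one index changes $\mathrm{Tr}\,G$ by at most $\|G\|$ and does not increase $\mathrm{Tr}\,G^2$. Also, for any fixed matrix $H$, we have $|\zeta^\top H\zeta-\mathrm{Tr}H|\le C\|H\|_F\log N$ except with probability $N^{-2}$. The errors $\epsilon_i$ below therefore satisfy $\max_i|\epsilon_i|=O_P(N^{-1/2}\log N)$.

In the GOE case, the Schur formula reads $1/G_{ii}=x_i-\sigma^2\Delta-\epsilon_i$. Hence

$$G_{ii}-1/x_i=(\sigma^2\Delta+\epsilon_i)\,G_{ii}/x_i.$$

The average of $G_{ii}/x_i$ tends to $\kappa$. Indeed, the terms with $x_i>\theta$ converge uniformly because $\Delta\to0$. The other terms are small by Cauchy–Schwarz and $\sum_iG_{ii}^2\le CN$. The average of $1/x_i$ is $1/\alpha_*+O_P(N^{-1/2})$. Averaging the identity thus gives

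$$(1-\sigma^2\kappa+o_P(1))\,\Delta=O_P(N^{-1/2}\log N).$$

In the Wishart case, put $\Gamma_i=1+f_i\,\xi_i^\top G\xi_i/T$. The Sherman–Morrison formula gives $1/\Gamma_i=x_i/f_{\max}-qf_i(\Delta+\epsilon_i)$. Hence

$$\Gamma_i-f_{\max}/x_i=q(\Delta+\epsilon_i)\,f_{\max}f_i\Gamma_i/x_i.$$

By $\mathrm{Tr}(\lambda_+-A)G=N$, the left side has average $q\lambda_+\Delta+O_P(N^{-1/2})$. We also have $\sum_i\Gamma_i^2=O_P(N)$, because

$$\sum_i(\xi_i^\top G\xi_i)^2\le\max_i|\xi_i|^2\;\Big\|\sum_i\xi_i\xi_i^\top\Big\|\;\mathrm{Tr}\,G^2.$$

As before, the average of $f_{\max}f_i\Gamma_i/x_i$ then tends to $f_{\max}^2\mathbb E[f/x^2]=\lambda_+-\alpha_*m^2$. Thus $(\alpha_*m^2+o_P(1))\Delta=O_P(N^{-1/2}\log N)$.

**Step 4: eigenvalues.** Fix $s>0$ with $s\ne t$. For large fixed $r$, the point $z=z(s)$ lies in (A2) with probability as close to one as we wish. On that event, Step 3, interlacing and integration of (A3) give

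$$N^{-1}\mathrm{Tr}\,G_r(z)=1/\alpha_*+\ell s^{1/a}/\alpha_*^2+o_P(\ell).$$

By Sylvester's law of inertia, the number of eigenvalues of $M$ above $z$ equals the number of negative eigenvalues of a matrix $K$ of size $r+1$.

- In the GOE case, $K$ is the Schur complement of the positive block $z-A_r$ in $\begin{pmatrix}z-A&v\\v^\top&1/\alpha\end{pmatrix}$.
- In the Wishart case, $K_{ij}=\delta_{ij}/b_i-y_i^\top G_ry_j$, with $(b_0,y_0)=(\alpha,v)$ and $(b_i,y_i)=(qf_i,\xi_i/\sqrt N)$ for $1\le i\le r$.

Given the disorder, $G_r$ is independent of the vectors in these quadratic forms. By (A3), the forms fluctuate by $O_P(N^{-1/2})=o_P(\ell)$. Using $m^2+\sigma^2/\alpha_*^2=1/\beta$ in the GOE case, we get

$$K/\ell=\mathrm{diag}\big(\alpha_*^{-2}(t^{1/a}-s^{1/a}),\ c_1(t_1^{1/a}-s^{1/a}),\dots,c_1(t_r^{1/a}-s^{1/a})\big)+o_P(1).$$

Here $c_1=1/\beta$ in the GOE case and $c_1=\alpha_*^{-2}$ in the Wishart case. As $r$ is arbitrarily large, whp exactly $\#\{j:s_j<s\}$ eigenvalues exceed $z(s)$. Letting $s$ range over fine finite grids proves $\lambda_j=z(s_j)+o_P(\ell)$.

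**Step 5: overlaps.** The function $\alpha\mapsto\lambda_1+\dots+\lambda_j$ is convex, and $w_1+\dots+w_j$ is a subgradient. Apply Step 4 at $t$ and $t\pm\theta$, with the same $A$ and $v$. Except with probability $O(\theta)$, no $t_i$ lies in $[t-\theta,t+\theta]$. Both difference quotients then equal $m^2\mathbf 1\{j\ge J\}+o_P(1)$. Since $J$ is tight, $w_J\to m^2$.

For nonreal $z$ we have $v^\top(z-A)^{-1}v\to g(z)$. By Sherman–Morrison, $\sum_jw_j\delta_{\lambda_j}$ converges to the measure with Stieltjes transform $g/(1-\alpha_*g)$. By (2), this measure has an atom of mass $m^2$ at $\lambda_+$.

It has no other atom. An atom at $u$ forces $g(u+i\eta)=1/\alpha_*-ic\eta+o(\eta)$ as $\eta\downarrow0$, with $c>0$.

- In the Wishart case, $|1-qfg|\ge c'x$ for small $\eta$. Dominated convergence in (1) gives $u=\lambda_+$.
- In the GOE case, put $\omega=z-\sigma^2g$, which tends to $\omega_0=u-\sigma^2/\alpha_*$. The imaginary part of (1) shows that $\mathbb E|\omega-h|^{-2}$ stays bounded. Fatou's lemma and positivity of the density give $\omega_0\notin[0,h_{\max})$. Uniform integrability gives $\mathbb E(\omega_0-h)^{-1}=1/\alpha_*$. Hence $\omega_0=h_{\max}$ and $u=\lambda_+$.

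Thus $\sum_{j\ne J}w_j\delta_{\lambda_j}$ converges to a measure without atoms, and $\max_{j\ne J}w_j\to0$. No step used $\sigma>0$. ∎

## Appendix B: Spectrum of the Spiked Diagonal Matrix

We prove Lemma 4. Put $X=\ell L^{1/a}/\beta$ and $\delta=N^{-1/a^2}$. Order the entries as $h_1>h_2>\cdots$, so that the near ones have $1\le i<\nu$. We use three elementary facts.

- Whp $\max_iv_i^2\le C\log N/N$.
- Whp every interval of probability $P$ under the law of $x$ contains at most $C(NP+\log N)$ of the $x_i$, and at least one if $P\ge C\log N/N$.
- By Markov's inequality, $N^{-1}\sum_{x_i\le\delta}x_i^{-2}=O_P(\delta^{a-2})$.

**Proof of (i).** Write $v=\zeta/|\zeta|$. Since $\kappa<\infty$, Chebyshev's inequality gives $S_0(h_{\max})=1/\alpha_*+O_P(N^{-1/2})$. The omitted near terms are only $O_P(1/(N\ell))$.

Except with probability $O(\theta)$, every far $x_i$ exceeds $(1+\theta)X$. For $0\le x\le X$, the terms of

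$$-S_0'(h_{\max}-x)=\sum_{i\ \rm far}\frac{v_i^2}{(x_i-x)^2}$$

with $x_i\le\delta$ then sum to $o_P(1)$. The others are $(1+o(1))v_i^2/x_i^2$. So $S_0'\to-\kappa$ uniformly on $[h_{\max}-X,h_{\max}]$. As $\beta=\alpha_*^2\kappa$, this proves (i).

**Proof of (ii).** The eigenvalues satisfy $\mu_1>h_1$ and $h_{j+1}<\mu_{j+1}<h_j$. They are the roots of

$$S_0(u)-S_0(h_0)+\sum_{1\le i<\nu}\frac{v_i^2}{u-h_i}=0.\tag{B1}$$

We define $\mu'$ separately in three ranges.

*The top $\nu$ eigenvalues.* Let $\mu_1',\dots,\mu_\nu'$ be $h_0,\dots,h_{\nu-1}$ in decreasing order. Whp these points are at distance at least $\ell/\log N$ from each other and from the ends of $[h_{\max}-X,h_{\max}]$. Put $\eta=N^{-1/2}/\log N$.

At $u=h_0\pm\eta$, the difference $S_0(u)-S_0(h_0)$ is $\mp(\kappa+o_P(1))\eta$. The sum in (B1) is $O_P(\log^2N/(N\ell))=o_P(\eta)$. So there is a root within $\eta$ of $h_0$.

At $u=h_i\pm\eta$ with $i$ near, the difference has the same sign at both points and has modulus at least $c\ell/\log N$. The sum is $O_P(\log N/(N\eta))$, which is smaller. The pole at $h_i$ then forces a root within $\eta$ of $h_i$.

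By interlacing, these $\nu$ roots are the largest ones. Their total squared error is at most $\nu\eta^2=o_P(1/N)$.

*Far entries with $x_j\le\delta$.* Set $\mu'_{j+1}=h_j$ and $d_j=h_j-\mu_{j+1}$. Divide (B1) at $u=\mu_{j+1}$ by $h_0-u$ to get

$$\sum_{i>j}\frac{v_i^2}{(u-h_i)(h_0-h_i)}=\sum_{\nu\le i\le j}\frac{v_i^2}{(h_i-u)(h_0-h_i)}+\sum_{1\le i<\nu}\frac{v_i^2}{(h_i-u)(h_0-u)}.$$

The left side is at least $h_{\max}^{-2}\sum_{x_i>\delta}v_i^2\ge c$ whp. Let $\vartheta=1-(t_0/L)^{1/a}$, a positive variable whose law does not depend on $N$. For far $i$ we have $h_0-h_i\ge\vartheta x_i$. For near $i$ we have $h_0-u\ge\vartheta x_j\ge\vartheta x_i$. Therefore

$$c\vartheta\le\frac{\log N}N\sum_{1\le i\le j}\frac1{x_i(x_j-x_i+d_j)}.$$

A term with $x_i\le x_j/2$ is at most $x_i^{-2}$, so these terms contribute $o_P(1)$, uniformly in $j$. For the others, cut $[x_j/2,x_j]$, starting from the right, into intervals of length $\log N/(Nx_j^{a-1})$. Each contains at most $C\log N$ points. Bounding the first interval using $d_j$ and summing a harmonic series over the rest gives

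$$c\vartheta\le o_P(1)+\frac{C\log^2N}{Nx_jd_j}+C\delta^{a-2}\log^2N .$$

Hence whp $d_j\le\log^3N/(Nx_j)$ for all these $j$. It follows that

$$\sum_jd_j^2=O_P(N^{-1}\delta^{a-2}\log^6N)=o_P(1/N).$$

*Entries with $x_j>\delta$ and $j<N$.* Let $D^\circ$ be $D$ with its near entries replaced by $h_{\max}$. Let $\mu'_{j+1}$ be the $(j+1)$-th eigenvalue of $D^\circ+\alpha_*vv^\top$. Both $\mu_{j+1}$ and $\mu'_{j+1}$ lie in $[h_{j+1},h_j]$, whose length is at most $C\log N/(N\delta^{a-1})$.

By Lidskii's inequality [16], the $\ell^1$ distance between two ordered spectra is at most the trace norm of the difference of the matrices. Here that norm is $O_P(\ell)$. The total squared error in this range is thus

$$O_P\Big(\frac{\ell\log N}{N\delta^{a-1}}\Big)=O_P\big(N^{-1-1/a^2}\log N\big).$$

Adding the three ranges gives $|\mu-\mu'|^2=o_P(1/N)$. By construction, $\mu'$ has the stated dependence. ∎

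## Appendix C: Estimating the Spike Strength without the GOE Term

We prove Proposition 5. Now $g(z)=\mathbb E(z-h)^{-1}$, and $g$ is smooth up to $(0,h_{\max})$ from above. Since $p(0)>0$, we have $\mathrm{Re}\,g(u+i0)\to-\infty$ as $u\downarrow0$. Fix a compact interval $I\subset(0,h_{\max})$ on which this real part is negative. With $z=u+i\eta$ and $\eta=N^{-3/4}$, consider the statistic

$$U=\int_I\big|\mathrm{Tr}(z-M)^{-1}-Ng(z)\big|^2du .$$

Write $\alpha vv^\top=\tilde\alpha\,\zeta\zeta^\top/N$, where $\tilde\alpha=\alpha+O_P(N^{-1/2})$. Put

$$r_i=\frac1{z-h_i},\qquad Z=\sum_i(r_i-g),\qquad S=\frac1N\sum_i\zeta_i^2r_i.$$

The logarithmic derivative of $\det(z-M)=\det(z-D)(1-\tilde\alpha S)$ gives

$$\mathrm{Tr}(z-M)^{-1}-Ng=Z+\frac{S'}{S-1/\tilde\alpha}.$$

We have $\mathbb E|Z|^2\le CN/\eta$ and $\mathbb E|S'-g'|^2\le C/(N\eta^3)$. Bernstein's inequality and a net give $\sup_I|S-g|=O_P(N^{-1/8}\log N)$. Also $|\mathrm{Im}\,g|\ge c$ on $I$. By Cauchy–Schwarz,

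$$U=\int_I|Z|^2du+2\,\mathrm{Re}\int_I\frac{\bar Z\,(S'-g')}{g-1/\alpha}\,du+O_P(N^{11/8}\log N).$$

Each integral is a double sum $\sum_{i,j}H_{ij}$, whose kernel is centered in each of the i.i.d. pairs $(h_i,\zeta_i)$ and $(h_j,\zeta_j)$. Its variance is at most $N\,\mathbb E|H_{11}|^2+2N^2\,\mathbb E|H_{12}|^2$. Since $|r_j|/N\le1$, both kernels satisfy

$$|H_{ij}|\le C(1+\zeta_j^2)\int_I|r_ir_j|\,du\le\frac{C(1+\zeta_j^2)\log N}{|h_i-h_j|+\eta}.$$

Both standard deviations are therefore $O(N\eta^{-1/2}\log N)=O(N^{11/8}\log N)$.

The mean $U_0$ of the first integral is a known constant. For the second, the residue formula $\int_{\mathbb R}(w-i\eta)^{-1}(w+i\eta)^{-2}dw=-i\pi/(2\eta^2)$ gives

$$\mathbb E[\bar Z(S'-g')]=-\mathbb E\big[(\bar r_1-\bar g)\,r_1^2\big]=\frac{i\pi p(u)}{2\eta^2}+O(\eta^{-1}).$$

Since $\mathrm{Im}\,g(u+i0)=-\pi p(u)$, we conclude that

$$\eta^2(U_0-U)=\Psi(\alpha)+O_P(N^{-1/8}\log N),\qquad\Psi(\alpha)=\int_I\frac{\pi^2p(u)^2\,du}{|g(u+i0)-1/\alpha|^2}.$$

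The choice of $I$ ensures $\Psi'>0$. Inverting $\Psi$ near $\alpha_*$ gives a function $\hat\alpha$ of the spectrum with $\hat\alpha-\alpha=O_P(N^{-1/8}\log N)$. For $a>8$ this error is $o_P(\ell)$.

Select the eigenvector whose eigenvalue is closest to $\lambda_++m^2(\hat\alpha-\alpha_*)$. By Proposition 2 it is $u_J$ whp, so $Q_N(t)\to m^2$. ∎
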